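# Sharp Resolution Rates of the Gaussian-Kernel CUSUM for Structural Breaks from a Gaussian Law in Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how large a structural break must be to guarantee that the kernel method of Sang and Li (2025) detects and dates it. The curves are independent, are Gaussian before the break, and keep their mean and covariance after it. The break size is measured in Wasserstein distance. If the covariance eigenvalues $\lambda_j$ sum to one, the threshold under the median heuristic is $\varepsilon_n$, where
$$
\varepsilon_n^2=\sum_j\lambda_j\min\Big\{1,\frac{j\log(1+1/\lambda_j)}{\log n}\Big\}.
$$
This holds for every spectrum, with absolute constants. Above a large multiple of $\varepsilon_n$, the test and the estimated break fraction are consistent. At a small multiple, we construct breaks under which the CUSUM process has its null limit. For $\lambda_j\asymp j^{-\beta}$, the threshold stalls at $(\log n)^{-1/2}$ once $\beta>2$. For every $\beta>1$, retuning the kernel lowers the size that guarantees divergence of the statistic to $(\log n)^{-(\beta-1)/2}$, and no deterministic tuning lowers it further. These results follow from a two-sided, dimension-free comparison of maximum mean discrepancy with Wasserstein distance at a Gaussian law.

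***Keywords*—** Change point analysis; Maximum mean discrepancy; Median heuristic; Moment problem; Wasserstein distance

## 1 Introduction

This article concerns the sensitivity of kernel methods to structural breaks in functional data. Berkes et al. (2009) tested for a break in the mean function through principal component scores, and Aue et al. (2018) removed the need for dimension reduction. Sang and Li (2025) extended the latter approach to the whole distribution. They applied a cumulative sum (CUSUM) statistic to Gaussian-kernel embeddings of the curves, with the tuning parameter chosen by the median heuristic. Their hardest simulation setting has Gaussian curves before the break and non-Gaussian curves, with the same mean and covariance, after it.

The method rests on the fact that the Gaussian kernel is characteristic on a Hilbert space (Wynne and Duncan, 2022). However, this property is qualitative. The theory of Sang and Li measures a break by its maximum mean discrepancy (MMD), a quantity that depends on the kernel. It leaves open how much the curves themselves can change without being noticed.

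The closest quantitative results are finite-dimensional. On $\mathbb R^d$, the Gaussian MMD is an $L^2$ distance between Gaussian convolutions. Inverting such a convolution in Wasserstein distance has a modulus of order $\{\log(1/\delta)\}^{-1/2}$, with constants depending on $d$ (Nguyen, 2013; Dedecker and Michel, 2013). Vayer and Gribonval (2023) and Pegoraro (2026) ruled out Hölder-type inverse bounds for this kernel. On the line, matching $m$ Gaussian moments leaves a distance of order $m^{-1/2}$ (Rigollet and Weed, 2019; Wu and Yang, 2020). Yan and Zhang (2023) related the power of MMD tests in high dimensions to moment discrepancies, and Kaleche (2026) observed experimentally that the median heuristic can miss a covariance-preserving shift. To our knowledge, matching bounds in terms of the covariance spectrum have not been available.

We make three contributions. First, we find the order of the largest Wasserstein distance between a Gaussian law and a law with the same mean and covariance whose MMD from it is at most $e^{-L}$. The result covers every spectrum when the tuning parameter is bounded, and larger tuning parameters under an effective-dimension condition. The same argument solves the corresponding problem for matching moments. Second, we deduce the threshold for the procedure of Sang and Li, including its data-driven tuning. Third, for polynomially decaying eigenvalues, we determine how much can be gained by retuning.

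Throughout, $\nu f=\int f\,d\nu$, and $W_p$ is the Wasserstein distance of order $p$, so that $W_1\le W_2$. The letters $c$ and $K$ denote positive constants that may change from line to line. We write $a\asymp b$ when $cb\le a\le Kb$.

Section 2 describes the model and the procedure. Section 3 states the main theorems, Section 4 treats the tuning parameter, and Section 5 concludes. All proofs are in the Supplementary Material at the end of the article.

## 2 Problem Setup

### 2.1 Breaks that preserve the first two moments

Let $\mathcal H$ be a separable Hilbert space.

**Assumption 1.** The law before the break is $P=N(0,C)$. The positive eigenvalues of $C$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\sum_j\lambda_j=1$ and eigenfunctions $\phi_j$.

The centering and the unit trace only fix the origin and the scale. The rank of $C$ may be finite or infinite. Let $\mathcal Q$ be the set of laws on $\mathcal H$ with mean zero and covariance $C$. All of them live on the closed span of the $\phi_j$, which we may take to be $\mathcal H$. The standardized scores of $x$ are $z_j=\langle x,\phi_j\rangle/\sqrt{\lambda_j}$.

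**Assumption 2.** The curves $X_1,\ldots,X_n$ are independent. For a fixed $\tau^*\in(0,1)$ and $k^*=\lfloor n\tau^*\rfloor$, the first $k^*$ have law $P$ and the others have a law $Q_n\in\mathcal Q$. The law $P$ does not depend on $n$.

Unlike Sang and Li, we do not require the embedded curves to have the same covariance operator on the two sides of the break.

### 2.2 The kernel CUSUM procedure

Let $\kappa_\gamma(x,y)=\exp(-\gamma\|x-y\|^2)$. For a finite signed measure $\nu$, put $\|\nu\|_\gamma^2=\iint\kappa_\gamma\,d\nu\,d\nu$. Then $\|P-Q\|_\gamma$ is the MMD, and
$$
S_k=\Big\|\sum_{i\le k}\delta_{X_i}-\frac kn\sum_{i\le n}\delta_{X_i}\Big\|_\gamma^2,\qquad T_n=\frac1n\max_kS_k .
$$
The estimator $\hat\tau_n$ is the smallest maximizer of $S_k$, divided by $n$. The median heuristic takes $1/\hat\gamma$ to be the median of $\{\|X_i-X_j\|^2:i\ne j\}$. If this median is zero, we use $\kappa_\infty(x,y)=1\{x=y\}$.

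For a fixed $\gamma$ and an i.i.d. sample, Theorem 3.1 of Sang and Li (2025) states that $S_{\lfloor n\tau\rfloor}/n$ converges weakly in $D[0,1]$ to
$$
\xi(\tau)=\sum_\nu\theta_\nu B_\nu^2(\tau).\tag{1}
$$
Here the $B_\nu$ are independent Brownian bridges and the $\theta_\nu$ are the covariance eigenvalues of $\kappa_\gamma(X,\cdot)$. The test rejects when $T_n>\hat C_\alpha$, the upper $\alpha$-quantile of $\sup\xi$ computed with the pooled sample eigenvalues $\hat\theta_\nu$. Sang and Li truncate this sum for computation, whereas we keep all its terms.

## 3 Theoretical Results

For $\gamma>0$ and $L\ge1$, define
$$
\ell_j=\log\Big(1+\frac1{\gamma\lambda_j}\Big),\qquad
\Psi_\gamma(L)=\sum_j\lambda_j\min\Big\{1,\frac{j\ell_j}{L}\Big\}.\tag{2}
$$
For $\vartheta\in(0,1)$, define the effective dimension $\mathcal N_\vartheta(\gamma)=\sum_j\log\{1+(\gamma\lambda_j)^\vartheta\}$.

**Assumption 3.** One of the following holds.

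- (A) $\gamma\le\Gamma$ for a fixed constant $\Gamma$.
- (B) $L\ge K_\vartheta\{1+\mathcal N_\vartheta(\gamma)\}$ for a fixed $\vartheta\in(0,1)$, where $K_\vartheta$ is a sufficiently large constant depending only on $\vartheta$.

Case (A) restricts neither the spectrum nor $L\ge1$.

**Theorem 3.1.** *Under Assumptions 1 and 3, there are constants $c,K$, depending only on $\Gamma$ in case (A) and only on $\vartheta$ in case (B), such that:*

*(i) every $Q\in\mathcal Q$ with $\|P-Q\|_\gamma\le e^{-L}$ satisfies $W_2^2(P,Q)\le K\Psi_\gamma(L)$;*

*(ii) some $Q\in\mathcal Q$ satisfies $\sup_{\gamma'\le\gamma}\|P-Q\|_{\gamma'}\le e^{-L}$ and $W_1^2(P,Q)\ge c\Psi_\gamma(L)$.*

For example, if $P=N(0,I_d/d)$, then $\Psi_1(L)\asymp\min\{1,d\log(1+d)/L\}$. A law can therefore stay at a constant Wasserstein distance from $P$ while its MMD is below $d^{-d}$.

The weight $\ell_j$ is, in order of magnitude, the logarithmic precision that the kernel needs to recover one more moment of the $j$th score. The factor $j$ in (2) is already present when moments are known exactly, as the next theorem shows.

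**Theorem 3.2.** *Under Assumption 1, let $m\ge2$. Let $\mathcal Q_m$ consist of the laws in $\mathcal Q$ whose scores have the same joint moments as under $P$ up to total degree $m$. Then, with absolute constants,*
$$
\sup_{Q\in\mathcal Q_m}W_p^2(P,Q)\asymp\sum_j\lambda_j\min\{1,j/m\},\qquad p=1,2 .
$$

We now return to structural breaks. Put $\varepsilon_n=\Psi_1(\log n)^{1/2}$. Let $1/\gamma_0$ be the median of $\|X-X'\|^2$ for independent $X,X'\sim P$.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold and that the median heuristic is used. There are absolute constants $c,K$ such that, for every $\alpha\in(0,1)$:*

*(i) If $W_2(P,Q_n)\ge K\varepsilon_n$, then $T_n\to\infty$ and $\hat\tau_n\to\tau^*$ in probability, and $\mathbb P(T_n>\hat C_\alpha)\to1$.*

*(ii) There are $Q_n\in\mathcal Q$ with $W_1(P,Q_n)\ge c\varepsilon_n$ for which $S_{\lfloor n\tau\rfloor}/n$ converges weakly to the null limit (1) associated with $P$ and $\gamma_0$. For these breaks, $\mathbb P(T_n>\hat C_\alpha)\to\alpha$ and $\hat\tau_n$ is inconsistent.*

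**Remark 1.** The upper bound uses the martingale coupling of Eldan et al. (2020). In the isotropic case, our Lemma S1(i) is a reformulation of inequality (16) of Mikulincer (2021). Polynomial majorants are a classical tool in moment problems; see Gollakota et al. (2023) for a recent multivariate use. The lower bound uses the Fourier analysis of Gaussians on lattices (Banaszczyk, 1993; Micciancio and Regev, 2007). The main new steps are the allocation of polynomial degrees across coordinates and noise levels in Proposition S3, and the Poisson cutoff in Section S2 that converts a small MMD into polynomial inequalities.

## 4 Choice of the Tuning Parameter

Case (B) allows the tuning parameter to grow with the sample size.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold. Let $\gamma_n$ be deterministic, with $\log n\ge8K_\vartheta\{1+\mathcal N_\vartheta(\gamma_n)\}$ for all large $n$. There are $c,K$, depending only on $\vartheta$, such that:*

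*(i) if $W_2^2(P,Q_n)\ge K\Psi_{\gamma_n}(\log n)$, then $T_n\to\infty$ and $\hat\tau_n\to\tau^*$ in probability;*

*(ii) there are $Q_n\in\mathcal Q$ with $W_1^2(P,Q_n)\ge c\Psi_{\gamma_n}(\log n)$ for which $T_n=O_{\mathbb P}(1)$.*

Part (ii) asserts only that the statistic stays bounded. Unlike Theorem 3.3(ii), it does not identify the limiting power.

**Corollary 4.2.** *Under Assumptions 1 and 2, let $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, and allow constants to depend on $P$. For $1\le\gamma\le cL^\beta$ and $h=\log(eL/\gamma^{1/\beta})$,*
$$
\Psi_\gamma(L)\asymp\begin{cases}(h/L)^{\beta-1},&1<\beta<2,\\ h^2/L,&\beta=2,\\ \gamma^{2/\beta-1}/L,&\beta>2.\end{cases}
$$
*With $\gamma_n=c(\log n)^\beta$, the conclusions of Theorem 4.1(i) hold whenever $W_2(P,Q_n)\ge K(\log n)^{-(\beta-1)/2}$. For every deterministic sequence $\gamma_n$, there are breaks with $W_1(P,Q_n)\ge c(\log n)^{-(\beta-1)/2}$ and $T_n=O_{\mathbb P}(1)$.*

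**Table 1.** Order of the break size that guarantees $T_n\to\infty$.

| Eigenvalue decay | Median heuristic | Best deterministic tuning |
|---|---|---|
| $1<\beta<2$ | $(\log\log n/\log n)^{(\beta-1)/2}$ | $(\log n)^{-(\beta-1)/2}$ |
| $\beta=2$ (Brownian motion) | $\log\log n/\sqrt{\log n}$ | $(\log n)^{-1/2}$ |
| $\beta>2$ | $(\log n)^{-1/2}$ | $(\log n)^{-(\beta-1)/2}$ |

The last column agrees with the Wasserstein convergence rate of the empirical measure of $P$ (Boissard and Le Gouic, 2014). The median heuristic misses this rate for every $\beta>1$.

## 5 Conclusion

For breaks from a Gaussian law that preserve the mean and covariance, the function $\Psi_\gamma$ gives the worst-case resolution of the Gaussian-kernel CUSUM. Under the median heuristic, smoothness beyond that of Brownian motion brings no gain in the exponent, although a retuned kernel can exploit it. These are worst-case statements, and many particular breaks are far easier to detect. We have not treated non-Gaussian laws before the break.

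## Supplementary Material

Below, $Z$ is a standard normal variable or vector, $\varphi$ is its density, and $\|p\|_r=(\mathrm E|p(Z)|^r)^{1/r}$. For a polynomial $p$ of degree at most $m$, hypercontractivity gives $\|p\|_4\le3^{m/2}\|p\|_2$. By Hölder's inequality,
$$
\|p\|_2\le3^m\|p\|_1.\tag{S1}
$$

### S1 From polynomial inequalities to transport

Constants in this section are absolute. Let $P_d=N(0,C_d)$ with $C_d=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$. Let $R$ be a law on $\mathbb R^d$ with $\mu_j=R(x_j^2)<\infty$.

For $\mathbf u\in[0,\infty)^d$, put $Y_j=\sqrt{u_j}X_j+Z_j$, with $Z$ independent of $X$. Let $I(\mathbf u)$ be the mutual information between $X\sim R$ and $Y$. Let $D(\mathbf u)$ be the Kullback–Leibler divergence of the law of $Y$ under $R$ from its law under $P_d$. Expanding the Gaussian log-density gives
$$
D(\mathbf u)=\frac12\sum_j\Big\{\log(1+u_j\lambda_j)+\frac{u_j(\mu_j-\lambda_j)}{1+u_j\lambda_j}\Big\}-I(\mathbf u).\tag{S2}
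$$
We write $D(u)$ and $I(u)$ when every $u_j$ equals $u$.

**Lemma S1.** *(i) $W_2^2(R,P_d)\le4\int_0^\infty D(u)(1+u)^{-2}du$.*

*(ii) If $\mu_j\le2\lambda_j$ and $0<u_j\le u$ for all $j$, then $D(u)\le D(\mathbf u)+\frac12\sum_j\log(u/u_j)$.*

*Proof.* (i) Let $X\sim R$ and $U_u=uX+B'_u$, where $B'$ is an independent Brownian motion. Let $\mathcal F_u$ be the filtration of $U$, and put
$$
m_u=\mathrm E(X\mid\mathcal F_u),\qquad G_u=(C_d^{-1}+uI_d)^{-1},\qquad e_u=m_u-G_uU_u .
$$
The innovation $B_u=U_u-\int_0^um_s\,ds$ is an $\mathcal F$-Brownian motion. Since $\int_0^\infty G_u^2du=C_d$, the vector $X^0=\int_0^\infty G_u\,dB_u$ has law $P_d$.

We have $d(G_uU_u)=G_ue_u\,du+G_u\,dB_u$, and $G_uU_u\to X$ in $L^2$. Hence $A_u=\int_0^uG_se_s\,ds$ tends to $X-X^0$ in $L^2$, and $\mathrm E(X-X^0\mid\mathcal F_u)=e_u+A_u$. It follows that
$$
\mathrm E\langle X-X^0,A_t\rangle=\int_0^t\mathrm E\langle e_u,G_ue_u\rangle\,du+\tfrac12\mathrm E\|A_t\|^2 .
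$$
Letting $t\to\infty$ and using $\|G_u\|\le(1+u)^{-1}$, we obtain
$$
\mathrm E\|X-X^0\|^2\le2\int_0^\infty\frac{\mathrm E\|e_u\|^2}{1+u}\,du .
$$
The identity of Guo et al. (2005), valid under a finite second moment, states that $I'(u)=\frac12\mathrm E\|X-m_u\|^2$. Differentiating (S2) therefore gives
$$
2D'(u)=\mathrm E\|X-G_uU_u\|^2-\mathrm E\|X-m_u\|^2=\mathrm E\|e_u\|^2 .
$$
Since $D(0)=0$, Tonelli's theorem proves (i).

(ii) By data processing, $I$ is nondecreasing in each $u_j$. With $q=u_j\lambda_j$, the derivative of the braces in (S2) with respect to $\log u_j$ is at most $q/(1+q)+q/(1+q)^2\le1$. ∎

**Lemma S2.** *For $q>0$, $\rho\ge1$ and $y\in\mathbb R$, there is a polynomial $p$ of degree at most $22+8\rho q$ such that $p(z)\ge\varphi(y-\sqrt q\,z)$ for all $z$ and*
$$
\mathrm Ep(Z)\le\mathrm E\varphi(y-\sqrt q\,Z)+K\rho^{-5}(1+q)^{-1/2}.
$$

*Proof.* Put $r=\rho^{1/4}$. Fix a smooth even function $\chi$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Let $\varphi_r$ have Fourier transform $e^{-\omega^2/2}\chi(\omega/r)$. Two integrations by parts give $|\varphi-\varphi_r|(x)\le Kr^{-20}/(1+x^2)$.

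The function
$$
g(x)=\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-\omega)^2\cos(\omega x)\,d\omega
$$
is comparable to $1/(1+x^2)$. Adding a suitable multiple of $r^{-20}g$ to $\varphi_r$ gives a function $F$ with spectrum in $[-r,r]$ and $0\le F-\varphi\le K\rho^{-5}/(1+x^2)$. Using both the supremum and the integral of this bound,
$$
\mathrm E(F-\varphi)(y-\sqrt q\,Z)\le K\rho^{-5}(1+q)^{-1/2}.
$$

Let $m$ be the smallest even integer that is at least $20+8\rho q$. Bernstein's inequality gives $\|F^{(m)}\|_\infty\le r^m\|F\|_\infty$. Let $p$ be the Taylor polynomial of $z\mapsto F(y-\sqrt q\,z)$ at zero of degree $m-1$, plus $\|F\|_\infty(r\sqrt q\,z)^m/m!$. Then $p$ majorizes this function. Since $\mathrm EZ^m/m!\le(e/m)^{m/2}$, the expected excess is at most $K(er^2q/m)^{m/2}\le Ke^{-q}\rho^{-5}$. ∎

**Proposition S3.** *Let $\ell_1,\ldots,\ell_d$ be arbitrary positive weights, $M\ge44\sum_{j\le d}\ell_j$ and $0\le\eta\le1$. Suppose that $Rp\le(1+\eta)P_dp$ whenever $p=\prod_jp_j(x_j)$ is a product of nonnegative polynomials with $\sum_j\ell_j\deg p_j\le M$. Then*
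$$
W_2^2(R,P_d)\le4\eta+\frac KM\sum_{j\le d}j\lambda_j\ell_j .
$$

*Proof.* Write $b_j=\lambda_j\ell_j$. For $v>0$, put
$$
\rho_j=\max\{1,(v/b_j)^{1/3}\},\quad N(v)=\sum_j\rho_j^{-2},\quad u=\frac M{16vN(v)},\quad u_j=u\min\{1,v/b_j\},
$$
and $q_j=u_j\lambda_j$. Then
$$
\sum_j\ell_j(22+8\rho_jq_j)\le M/2+8uvN(v)=M,
$$
so the hypothesis applies to products of the majorants in Lemma S2.

Let $V_j=Y_j/\sqrt{1+q_j}$ and $\epsilon_j=K\rho_j^{-5}$. Under $R$, the density of $V$ at $y$ is then at most $(1+\eta)\prod_j\{\varphi(y_j)+\epsilon_j\}$. Under $P_d$, the vector $V$ is standard normal. Hence
$$
D(\mathbf u)\le\eta+\sum_j\mathrm E_R\log\{1+\epsilon_j/\varphi(V_j)\}.
$$
Applying the hypothesis to one coordinate shows that $V_j$ has density at most $2(\varphi+\epsilon_j)$, that $\mathrm E_RV_j^4\le6$, and that $\mu_j\le2\lambda_j$.

Now $\log\{1+\epsilon_j/\varphi(y)\}\le\min\{\epsilon_j/\varphi(y),K+y^2\}$. Thus the event $|V_j|\le\rho_j$ contributes at most $K\epsilon_j\rho_j^3$ to the $j$th expectation, and its complement contributes at most $K\rho_j^{-2}\mathrm E_RV_j^4$. Both are $O(\rho_j^{-2})$, so $D(\mathbf u)\le\eta+KN(v)$. Lemma S1(ii) gives
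$$
D(u)\le\eta+KH(v),\qquad H(v)=\sum_jf(v/b_j),\qquad f(s)=\min\{1,s^{-2/3}\}+\log_+(1/s).
$$

The map $v\mapsto vN(v)$ is an increasing, piecewise smooth bijection of $(0,\infty)$. Its derivative is at most $N(v)\le H(v)$. Since $(1+u)^{-2}\le u^{-2}$, Lemma S1(i) yields
$$
W_2^2(R,P_d)\le4\eta+\frac KM\int_0^\infty H(v)^2\,dv .
$$
Finally, let $J(v)=\#\{j:b_j>v\}$, so that $H(v)=\int_0^\infty|f'(s)|J(v/s)\,ds$. By Minkowski's inequality,
$$
\|H\|_{L^2}\le\|J\|_{L^2}\int_0^\infty|f'(s)|\sqrt s\,ds=6\|J\|_{L^2}.
$$
Moreover, $\|J\|_{L^2}^2=\sum_{i,j}\min(b_i,b_j)\le2\sum_jjb_j$. ∎

### S2 Upper bounds in Theorems 3.1 and 3.2

For Theorem 3.2, take $\ell_j=1$, $M=m$, $\eta=0$ and $d=\min\{\lfloor m/44\rfloor,\mathrm{rank}\,C\}$. Apply Proposition S3 to the first $d$ coordinates. Coupling the other coordinates independently costs $2\sum_{j>d}\lambda_j$, and these indices satisfy $j/m>1/44$. This proves the upper bound.

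For Theorem 3.1, we need the reproducing kernel Hilbert space (RKHS) of $e^{-a(z-z')^2}$ on $\mathbb R$. By Steinwart et al. (2006), it has the orthonormal basis $\{(2a)^k/k!\}^{1/2}z^ke^{-az^2}$, $k\ge0$. Equivalently, for entire $f$ that is real on $\mathbb R$, the norm is
$$
|f|_a^2=\frac{2a}\pi\iint|f(z+iy)|^2e^{-4ay^2}\,dz\,dy .\tag{S3}
$$

**Lemma S4.** *Let $a>0$ and $\ell=\log(1+1/a)$. Put $s=a$ if $a<3$ and $s=1$ otherwise. For integers $b\ge0$, let $\pi_b(z)=e^{-sz^2}(sz^2)^b/b!$. There is an absolute constant $K$ such that every polynomial $p$ of degree $m\ge0$ satisfies*
$$
|\pi_bp|_a\le4^b(1+a)^Ke^{Km\ell}\|p\|_1 .
$$

*Proof.* First let $a<3$. The orthonormal basis gives
$$
|\pi_bz^k|_a^2=\frac{a^{2b}(2b+k)!}{b!^2(2a)^{2b+k}}\le4^bk!\,e^{k\ell}.
$$
For $p=\sum_kc_kz^k$, put $[p]=\sum_k|c_k|\sqrt{k!}$. The Hermite polynomial $h_k$ with $\|h_k\|_2=1$ satisfies
$$
[h_k]=\sum_i\Big\{\binom k{2i}\binom{2i}i4^{-i}\Big\}^{1/2}\le2^k .
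$$
Thus $[p]\le3^m\|p\|_2\le9^m\|p\|_1$ by (S1). The claim follows because $\ell\ge\log(4/3)$.

Now let $a\ge3$. The function $F=pe^{-z^2/2}$ lies in the span of the Hermite functions $\psi_0,\ldots,\psi_m$. These are orthonormal in $L^2(\mathbb R)$ and bounded by one, so each coefficient of $F$ is at most $\sqrt{2\pi}\|p\|_1$ in absolute value. For $\zeta=z+iy$, Mehler's formula reads
$$
\sum_kt^k|\psi_k(\zeta)|^2=\frac1{\sqrt{\pi(1-t^2)}}\exp\Big(-\frac{1-t}{1+t}z^2+\frac{1+t}{1-t}y^2\Big).
$$
Taking $t=e^{-\ell}$ and applying the Cauchy–Schwarz inequality gives
$$
|F(\zeta)|^2\le K(m+1)\sqrt{1+a}\;e^{m\ell+(1+2a)y^2}\|p\|_1^2 .
$$
The remaining factor of $\pi_bp$ satisfies $|e^{-\zeta^2/2}\zeta^{2b}/b!|^2\le16^be^{-z^2/2+3y^2/2}$. Insert both bounds in (S3). The coefficient of $y^2$ in the exponent is at most $-a$, and $m+1\le(1+a)e^{m\ell}$. This proves the claim. ∎

*Proof of Theorem 3.1(i).* Write $a_j=\gamma\lambda_j$, $\Delta=\sum_j\log(1+a_j)$ and $\Psi=\Psi_\gamma(L)$. Independent coupling and the inequality $\ell_j\ge1/(1+\gamma)$ give
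$$
W_2^2(P,Q)\le2,\qquad \Psi\ge\frac1{(1+\gamma)L}.\tag{S4}
$$
Put $M=L/(2K_1)$, where the absolute constant $K_1\ge1$ is specified below. We may assume that $\Delta\le M$. In case (B), this follows from $\Delta\le\mathcal N_\vartheta(\gamma)/\vartheta$. In case (A), we have $\Delta\le\Gamma$, and (S4) settles all bounded values of $L$.

*Step 1: a cutoff in the RKHS.* Let $s_j$ correspond to $a_j$ as in Lemma S4. Given $x$, let $N_j$ be independent Poisson variables with means $s_jz_j^2$. Let $\mathcal A$ be the set of sequences $b$ of nonnegative integers with $\sum_j(1+\ell_j)b_j\le M$. Define
$$
w(x)=\mathbb P\{(N_j)\in\mathcal A\mid x\}=\sum_{b\in\mathcal A}\prod_j\frac{e^{-s_jz_j^2}(s_jz_j^2)^{b_j}}{b_j!}\in[0,1].
$$
Summing geometric series gives $|\mathcal A|\le e^M\prod_j(1-e^{-\ell_j})^{-1}=e^{M+\Delta}$.

The kernel $\kappa_\gamma$ is the product of the kernels $e^{-a_j(z_j-z_j')^2}$, so RKHS norms of product functions multiply. In each term of $w$, all but finitely many factors equal $e^{-a_jz_j^2}$, and together these factors have norm one.

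Let $p=\prod_jp_j(z_j)$ be a finite product of polynomials with $\sum_j\ell_j\deg p_j\le M$. By Lemma S4, the RKHS norm of $wp$ is at most
$$
|\mathcal A|\,4^Me^{K\Delta+KM}P|p|\le e^{K_1M}P|p|,
$$
which specifies $K_1$. Hence
$$
|Q(wp)-P(wp)|\le e^{-L/2}P|p| .\tag{S5}
$$

*Step 2: the cutoff removes little mass.* We claim that
$$
\eta:=e^{-L/2}+P\{(1+\|x\|^2)(1-w)\}\le K\Psi .\tag{S6}
$$
In case (A), Markov's inequality gives
$$
1-w\le\sum_ja_jz_j^2\min\{1,(1+\ell_j)/M\}.
$$
We also have $P\{(1+\|x\|^2)z_j^2\}\le4$ and $1+\ell_j\le(2+\Gamma)\ell_j$. Together with (S4), these prove (S6).

In case (B), choose $t>0$, depending only on $\vartheta$, such that $16e^{-\ell}\{e^{t(1+\ell)}-1\}\le e^{-\vartheta\ell}$ for all $\ell\ge0$. Since $s_j\le4e^{-\ell_j}$, for $x\sim P$ we have
$$
\mathrm Ee^{t(1+\ell_j)N_j}=\big[1-2s_j\{e^{t(1+\ell_j)}-1\}\big]^{-1/2}\le1+e^{-\vartheta\ell_j}\le1+a_j^\vartheta .
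$$
The $N_j$ are unconditionally independent under $P$, so $P(1-w)\le\exp\{-tM+\mathcal N_\vartheta(\gamma)\}$. Also $1+\gamma\le e^\Delta\le\exp\{\mathcal N_\vartheta(\gamma)/\vartheta\}$. If $K_\vartheta$ is large enough, the Cauchy–Schwarz inequality gives $(1+\gamma)L\eta\le K$. Now (S6) follows from (S4).

*Step 3: coupling.* Let $d$ be the number of indices with $44j\ell_j\le M$. Since $j\ell_j$ increases, these are the first $d$ indices, and $44\sum_{j\le d}\ell_j\le M$. The tail $r=\sum_{j>d}\lambda_j$ satisfies $r\le K\Psi$. By (S4) and (S6), we may assume that $d\ge1$ and $\eta\le1/3$.

Let $x'$ be the vector of the first $d$ coordinates, and let $R$ be its law under the probability measure $w\,dQ/Qw$. By (S5),
$$
Qw\ge1-\eta,\qquad Q(w\|x'\|^2)\ge1-r-\eta,
$$
and $R$ satisfies the hypothesis of Proposition S3 with $3\eta$ in place of $\eta$. Thus $W_2^2(R,P_d)\le K\Psi$.

Couple $w\,dQ$ with $(Qw)P$, optimally in $x'$ and with an independent Gaussian tail. Couple $(1-w)\,dQ$ independently with $(1-Qw)P$. Since $Q\|x\|^2=1$, the total cost is at most
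$$
W_2^2(R,P_d)+r+(1-Qw)+1-Q(w\|x'\|^2)\le W_2^2(R,P_d)+2r+2\eta\le K\Psi .\qquad∎
$$

### S3 Lower bounds in Theorems 3.1 and 3.2

**Lemma S5.** *Let $m\ge k\ge1$ be integers, and let $\rho$ be a $k\times k$ diagonal matrix with diagonal entries at least one. There are a lattice $\Lambda$ and a probability measure $\nu$ on $\mathbb R^k$ such that:*

*(a) $\nu$ has the moments of $N(0,I_k)$ up to degree $m$;*

*(b) its characteristic function satisfies $|\hat\nu(u)-e^{-\|u\|^2/2}|\le e^{-m}$ whenever $\|\rho^{-1}u\|^2\le m$;*

*(c) $\nu(\rho^{-1}\Lambda)\ge15/16$, whereas $\mathbb P\{\mathrm{dist}(\rho Z,\Lambda)\ge k/(66\sqrt m)\}\ge1/2$.*

*Proof.* Put $r=6\sqrt m$, and let $v_k\le(2\pi e/k)^{k/2}$ be the volume of the unit ball. By the Minkowski–Hlawka theorem, there is a lattice $\Lambda'$ with minimum distance at least $r$ and covolume at most $v_kr^k$. Let $\Lambda$ be $2\pi$ times its dual. Its covolume $V$ is at least $(2\pi)^k/(v_kr^k)$.

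By a volume comparison, $\Lambda'$ has at most $(2i+3)^k$ points of length below $(i+1)r$. Hence $\sigma=\sum_{\omega\in\Lambda'\setminus\{0\}}e^{-\|\omega\|^2/4}$ satisfies
$$
5^m\sigma\le\sum_{i\ge1}\{5(2i+3)e^{-9i^2}\}^m\le100^{-m}.
$$

Let $\nu_0=(V/\det\rho)\sum_{x\in\rho^{-1}\Lambda}\varphi(x)\delta_x$. For a polynomial or a complex exponential $p$, Poisson summation gives
$$
\nu_0p-\mathrm Ep(Z)=\sum_{\omega\in\Lambda'\setminus\{0\}}\mathrm E\{p(Z)e^{-i\langle\rho\omega,Z\rangle}\}.\tag{S7}
$$
In Gaussian $L^2$, the projection of $e^{i\langle u,Z\rangle}$ on polynomials of degree at most $m$ has squared norm
$$
e^{-\|u\|^2}\sum_{l\le m}\|u\|^{2l}/l!\le2^me^{-\|u\|^2/2}.
$$
Since $\|\rho\omega\|\ge\|\omega\|$, inequality (S1) bounds (S7) by $5^m\sigma\|p\|_1$ for such polynomials. By the Hahn–Banach theorem, there is a function $g$ with $|g|\le100^{-m}$ such that (S7) equals $\mathrm E\{g(Z)p(Z)\}$ for all of them. Define
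$$
\nu=0.99\,\nu_0+(0.01-0.99\,g)\,\varphi\,dx .
$$
This is a nonnegative measure that satisfies (a), and so it has mass one. Its absolutely continuous part has mass at most $0.02$, which proves the first half of (c).

If $\|\rho^{-1}u\|^2\le m$, then $\|u-\rho\omega\|\ge5\|\omega\|/6$ for every nonzero $\omega\in\Lambda'$. By (S7), the difference in (b) is therefore at most $\sigma+100^{-m}\le e^{-m}$.

Finally, Poisson summation gives $\sum_{x\in\rho^{-1}\Lambda}\varphi(x+y)\le2\det\rho/V$ for every $y$. Integrating over $\{\|\rho y\|<s\}$ yields
$$
\mathbb P\{\mathrm{dist}(\rho Z,\Lambda)<s\}\le2v_ks^k/V\le2(esr/k)^k .
$$
This is at most $1/2$ when $s=k/(66\sqrt m)$. ∎

*The construction.* In the rest of this section, $k$ runs over $1,2,4,\ldots$ with $\lambda_k>0$, and $\lambda_j=0$ beyond the rank of $C$. Choose numbers $\rho_j\ge1$ such that $\tilde\lambda_j=\lambda_j/\rho_j^2$ is nonincreasing, and integers $m_k\ge\max(k,2)$.

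Let $\rho^{(k)}$ be the diagonal matrix of the $\rho_j$ on the block $k\le j<2k$. Apply Lemma S5 with $k$, $m_k$ and $\rho^{(k)}$ to obtain $\nu_k$ and $\Lambda_k$. Let $Q$ be the law of $\sum_j\sqrt{\lambda_j}z_j\phi_j$ when the blocks $z^{(k)}$ are independent with laws $\nu_k$. By (a), $Q\in\mathcal Q$.

Put $r_k=k/(66\sqrt{m_k})$ and $S^2=\sum_k\tilde\lambda_{2k-1}r_k^2$. The function
$$
f(x)=\Big[\sum_k\tilde\lambda_{2k-1}\min\{\mathrm{dist}(\rho^{(k)}z^{(k)},\Lambda_k),r_k\}^2\Big]^{1/2}
$$
is 1-Lipschitz, because $\tilde\lambda_{2k-1}\rho_j^2\le\lambda_j$ on block $k$. By (c) and convexity of the norm, $Pf\ge S/2$. Also by (c), $Qf\le(Qf^2)^{1/2}\le S/4$. Therefore
$$
W_1^2(P,Q)\ge c\sum_k\tilde\lambda_{2k-1}k^2/m_k .\tag{S8}
$$

*Proof of the lower bound in Theorem 3.2.* Take $\rho_j=1$ and $m_k=\max(m,k)$. Then $Q\in\mathcal Q_m$, and the $k$th term of (S8) is $k\lambda_{2k-1}\min(1,k/m)$. This is at least one eighth of $\sum_{2k\le j<4k}\lambda_j\min(1,j/m)$. The term $k=1$ also covers $j=1$. ∎

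*Proof of Theorem 3.1(ii).* Take $\rho_j^2=\max(1,\gamma\lambda_j)$, so that $\tilde\lambda_j=\min(\lambda_j,1/\gamma)$. Put
$$
\tilde\ell_j=\log\frac e{\gamma\tilde\lambda_j},\qquad i_k=2k+\lceil4L/\tilde\ell_k\rceil,\qquad m_k=46\,i_k .
$$

*The MMD.* Fix $\gamma'\le\gamma$. The squared MMD between the two laws of block $k$ is $\mathrm E|\hat\nu_k(U)-e^{-\|U\|^2/2}|^2$, where the $U_j\sim N(0,2\gamma'\lambda_j)$ are independent. Let $A=e\|(\rho^{(k)})^{-1}U\|^2/m_k$. We claim that
$$
|\hat\nu_k(U)-e^{-\|U\|^2/2}|^2\le4A^{i_k}+e^{-i_k\tilde\ell_k}.
$$
If $\gamma\lambda_k\le1$, then $\rho^{(k)}$ is the identity. Property (a) and Taylor's theorem then bound the left side by $4\min(1,A^{m_k})\le4A^{i_k}$. If $\gamma\lambda_k>1$, then $\tilde\ell_k=1$. In that case the claim follows from (b) when $A\le1$, and it is trivial when $A>1$.

Since $\mathrm E(\chi_k^2)^i\le(3i)^i$ for $i\ge k$,
$$
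\mathrm EA^{i_k}\le(6e\gamma\tilde\lambda_k/46)^{i_k}\le e^{-i_k\tilde\ell_k}.
$$
So the MMD of block $k$ is at most $\sqrt5\,e^{-k-2L}$.

Now pass from $P$ to $Q$ one block at a time. The kernel factorizes, and every probability measure has norm at most one, so each replacement costs at most the MMD of its block. The intermediate laws converge weakly to $Q$, and hence also in MMD. Thus
$$
\|P-Q\|_{\gamma'}\le\sqrt5\,e^{-2L}\sum_ke^{-k}\le e^{-L}.
$$

*The distance.* By (S8), $W_1^2(P,Q)\ge cB$, where $B=\sum_kk\tilde\lambda_{2k-1}\min(1,k\tilde\ell_k/L)$. The function
$$
F(k,\lambda)=k\lambda\min\Big\{1,\frac kL\log\frac e{\gamma\lambda}\Big\}
$$
is nondecreasing in $\lambda\in[0,1/\gamma]$. Let $\Sigma=\sum_kF(k,\tilde\lambda_k)$, which is at most $2$.

If $\tilde\lambda_{2k}\ge\tilde\lambda_k/64$, then $\tilde\ell_{2k}\le6\tilde\ell_k$, so $F(2k,\tilde\lambda_{2k})$ is at most 24 times the $k$th term of $B$. Otherwise,
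$$
F(2k,\tilde\lambda_{2k})\le F(2k,\tilde\lambda_k/64)\le\tfrac38F(k,\tilde\lambda_k).
$$
Since $F(1,\tilde\lambda_1)\le B$, summing gives $\Sigma\le25B+\frac38\Sigma$. Consequently,
$$
\sum_j\tilde\lambda_j\min(1,j\tilde\ell_j/L)\le2\Sigma\le80B .
$$
It remains to compare this sum with $\Psi_\gamma(L)$ term by term. If $\gamma\lambda_j\le1$, then $\tilde\lambda_j=\lambda_j$ and $\tilde\ell_j\ge\ell_j$. If $\gamma\lambda_j>1$, then Assumption 3 implies $j\le KL$. The $j$th term of $\Psi_\gamma(L)$ is then at most $j/(\gamma L)\le K\tilde\lambda_j\min(1,j/L)$. ∎

### S4 Proofs of the results on structural breaks

Let $P_i$ be the law of $X_i$. Put $E_k=\sum_{i\le k}(\delta_{X_i}-P_i)$ and $g_n(k)=\min(k,k^*)\{n-\max(k,k^*)\}/n$. For any $\gamma$, the triangle inequality gives
$$
\max_k\big|\sqrt{S_k}-g_n(k)\|P-Q_n\|_\gamma\big|\le2\max_k\|E_k\|_\gamma .\tag{S9}
$$

*Proof of Theorem 3.3(i).* We first show that
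$$
\max_k\sup_{0<\gamma\le\infty}\|E_k\|_\gamma^2=O_{\mathbb P}(n^{3/2}\log n).\tag{S10}
$$
Fix $k$, and put $\hat A=\sum_{i\le k}\delta_{X_i}$ and $A=\sum_{i\le k}P_i$. Let $F_1(r),F_2(r),F_3(r)$ be the masses of $\{\|x-y\|\le r\}$ under $\hat A\otimes\hat A$, $\hat A\otimes A$ and $A\otimes A$. Then $\mathrm EF_2=F_3$ and $|\mathrm EF_1-F_3|\le n$.

Changing one observation changes $F_1$ or $F_2$ by at most $2n$. By McDiarmid's inequality, a deviation of $n^{3/2}\log n$ from the mean has probability at most $2\exp\{-(\log n)^2/2\}$. Apply this to the values and left limits at the points where $F_3$ first reaches each multiple of $n$. Monotonicity and a union bound give
$$
\max_k\sup_r\big(|F_1-F_3|+|F_2-F_3|\big)=O_{\mathbb P}(n^{3/2}\log n).\tag{S11}
$$
Every $\kappa_\gamma$ is a probability mixture of the indicators $1\{\|x-y\|\le r\}$. Hence $\|E_k\|_\gamma^2\le\sup_r|F_1-2F_2+F_3|$, which proves (S10).

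Next let $\bar P=n^{-1}\sum_iP_i$. Two independent draws from $\bar P$ have mean squared distance 2. Markov's inequality and (S11) therefore show that $\hat\gamma\ge1/5$ with probability tending to one. We distinguish two cases.

If $\hat\gamma\in[1/5,100]$, then $\Psi_{\hat\gamma}(\frac18\log n)\le40\varepsilon_n^2$. For a large enough $K$, Theorem 3.1(i) with $\Gamma=100$ forces $\|P-Q_n\|_{\hat\gamma}>n^{-1/8}$.

If $\hat\gamma>100$, then
$$
\|P\|_{\hat\gamma}=\prod_j(1+4\hat\gamma\lambda_j)^{-1/4}\le401^{-1/4}<0.23 .
$$
On the other hand, the definition of the median and (S11) give $\|\bar P\|_{\hat\gamma}^2\ge1/(2e)-o_{\mathbb P}(1)$. So $\|P-Q_n\|_{\hat\gamma}\ge\|P-\bar P\|_{\hat\gamma}\ge0.19-o_{\mathbb P}(1)$.

In both cases, (S9) and (S10) show that $\sqrt{S_k}/(n\|P-Q_n\|_{\hat\gamma})=g_n(k)/n+o_{\mathbb P}(1)$ uniformly in $k$. The limit of $g_n(\lfloor n\tau\rfloor)/n$ is continuous and has its unique maximum at $\tau^*$. Hence $\hat\tau_n\to\tau^*$ and $T_n\to\infty$. Since $\sum_\nu\hat\theta_\nu\le1$, the critical value is bounded, and the power tends to one. ∎

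*Proof of Theorem 3.3(ii).* Take $Q_n$ from Theorem 3.1(ii) with $\gamma=100$ and $L=\log n$. Then $W_1(P,Q_n)\ge c\varepsilon_n$, and $\|P-Q_n\|_\gamma\le1/n$ for all $\gamma\le100$.

Theorem 3.1(i) and dominated convergence give $W_2(P,Q_n)\to0$. We can therefore choose independent pairs $(X_i,X_i^0)$ with $X_i^0\sim P$ and $\max_i\mathrm E\|X_i-X_i^0\|^2\to0$.

Under $P$, the distribution function of $\|X-X'\|$ is continuous and strictly increasing on $[0,\infty)$. So (S11) gives $\hat\gamma\to\gamma_0$ in probability. Moreover $\gamma_0<100$, because $\|P\|_{\gamma_0}^2\ge1/(2e)$.

Let $G$ be an isonormal Gaussian process on $\mathcal H$, and regard $\Phi_t(x)=e^{itG(x)}$ as an element of $L^2$. This is a feature map for $\kappa_{t^2/2}$, and
$$
\|\partial_t\Phi_t(x)\|=\|x\|,\qquad\|\Phi_t(x)-\Phi_t(y)\|\le t\|x-y\| .\tag{S12}
$$
Put $\hat t=\sqrt{2\hat\gamma}$, $t_0=\sqrt{2\gamma_0}$ and $V_k(t)=\int\Phi_t\,dE_k$. Define $V_k^0$ in the same way from the $X_i^0$. Doob's inequality gives
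$$
\mathrm E\max_k\|\partial_tV_k(t)\|^2\le4n,\qquad \mathrm E\max_k\|V_k(t_0)-V_k^0(t_0)\|^2=o(n).
$$
On the event $\hat\gamma\le100$, the first bound yields
$$
\max_k\|V_k(\hat t)-V_k(t_0)\|^2\le|\hat t-t_0|\int_0^{15}\max_k\|\partial_tV_k(t)\|^2dt=o_{\mathbb P}(n).
$$
On the same event, the drift $g_n(k)\|P-Q_n\|_{\hat\gamma}$ is at most one. Thus $\max_k|\sqrt{S_k}-\sqrt{S_k^0}|=o_{\mathbb P}(\sqrt n)$, where $S_k^0$ is computed from the $X_i^0$ with $\gamma_0$. This proves convergence to (1).

By (S12), we also have $n^{-1}\sum_i\|\Phi_{\hat t}(X_i)-\Phi_{t_0}(X_i^0)\|^2\to0$ in probability. The two sample covariance operators therefore differ by $o_{\mathbb P}(1)$ in trace norm. The law of large numbers in trace norm and Lidskii's inequality give $\sum_\nu|\hat\theta_\nu-\theta_\nu|\to0$ in probability.

The variable $\sup\xi$ is the squared norm of a nonzero centered Gaussian element of a separable Banach space. Its distribution function is thus continuous and strictly increasing on $[0,\infty)$. Hence $\hat C_\alpha$ converges to its upper $\alpha$-quantile, and the power tends to $\alpha$.

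Finally, consistency of $\hat\tau_n$ would imply that $\sup\xi=\xi(\tau^*)$ almost surely. This is false. Indeed, $\theta_1>0$, and for $\tau\in(0,1)\setminus\{\tau^*\}$ the pair $(B_1(\tau),B_1(\tau^*))$ has full support and is independent of the other bridges. ∎

*Proof of Theorem 4.1.* For deterministic $\gamma_n$, Doob's inequality gives $\max_k\|E_k\|_{\gamma_n}=O_{\mathbb P}(\sqrt n)$. For (i), apply Theorem 3.1(i) with $L=\frac18\log n$ to obtain $\|P-Q_n\|_{\gamma_n}>n^{-1/8}$. For (ii), apply Theorem 3.1(ii) with $L=\log n$. Both conclusions then follow from (S9). ∎

*Proof of Corollary 4.2.* Fix $\vartheta\in(1/\beta,1)$ and put $k=\gamma^{1/\beta}$. Then $\mathcal N_\vartheta(\gamma)\asymp k$, so (B) holds for $1\le k\le cL$.

For $j\le k$ we have $\lambda_j\ell_j\asymp1/\gamma$, and for $j>k$ we have $\ell_j\asymp\log(ej/k)$. Thus $j\ell_j$ crosses $L$ at an index $d\asymp L/h$, and
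$$
\Psi_\gamma(L)\asymp\frac{k^{2-\beta}}L+\frac1L\sum_{k<j\le d}j^{1-\beta}\log(ej/k)+d^{1-\beta}.
$$
Evaluating the sum gives the three cases. Taking $k=c\log n$ in Theorem 4.1(i) proves the second assertion.

For the last assertion, fix a large $K_2$. If $\gamma_n\le K_2(\log n)^\beta$, use Theorem 3.1(ii) with $\gamma=K_2(\log n)^\beta$ and with $L$ a large multiple of $\log n$. This gives a break of the required size with MMD at most $1/n$.

If $\gamma_n>K_2(\log n)^\beta$, replace the first Gaussian score by an independent random sign. The resulting law lies in $\mathcal Q$ at a fixed positive distance from $P$. For large $n$, its MMD is at most
$$
2\prod_{j\ge2}(1+4\gamma_n\lambda_j)^{-1/4}\le2\exp(-c\gamma_n^{1/\beta})\le1/n .
$$
In either case, (S9) and Doob's inequality give $T_n=O_{\mathbb P}(1)$. ∎
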